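# A short proof of the Zhang–He–Jiang subdifferential formulas for a perturbed minimal time function

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T^f$ be the perturbed minimal time function given by a nonempty bounded set $U$ and a proper function $f$ on a normed space. Zhang, He and Jiang computed its Fréchet and proximal subdifferentials at points $x$ where $T^f(x)=f(x)$ is finite, assuming that $f$ is center Lipschitz at $x$ with a constant $L$ such that $L\sup_{u\in U}\|u\|<1$. We derive both formulas from one elementary identity, which compares the amounts by which $f$ and $T^f$ fall below an affine function on balls. The proof is direct and uses no approximate minimizers. It needs only the lower half of the center Lipschitz condition.

**Keywords** Perturbed minimal time function · Fréchet subdifferential · Proximal subdifferential · Infimal convolution

## 1 Introduction

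Consider a real normed space $X$, a nonempty bounded set $U\subset X$ and a proper function $f\colon X\to(-\infty,+\infty]$. Put $M:=\sup_{u\in U}\|u\|$ and $T(y,s):=\inf\{t\ge0: s-y\in tU\}$, where $\inf\emptyset=+\infty$. The *perturbed minimal time function* is

$$T^f(y):=\inf_{s\in X}\{T(y,s)+f(s)\}=\inf_{t\ge0,\ u\in U}\{t+f(y+tu)\}. \tag{1.1}$$

When $f$ is the indicator function $I_S$ of a set $S$, this is the minimal time function $T_S$ with target $S$. When $U$ is the closed unit ball and $f=J+I_S$, it is the perturbed distance function $d_S^J(y):=\inf_{s\in S}\{\|s-y\|+J(s)\}$.

Subgradients of $T_S$ were described by Colombo and Wolenski [1] in Hilbert spaces, by He and Ng [3] in Banach spaces, and by Jiang and He [5] in normed spaces. Wang, Li and Xu [7] treated $d_S^J$. Zhang, He and Jiang [8, Theorems 3.1 and 4.1] considered $T^f$ for closed convex $U$ and lower semicontinuous $f$, at a point $x$ where $T^f(x)=f(x)$ is finite. For both the Fréchet and the proximal subdifferential they proved

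$$\partial T^f(x)\subset\partial f(x)\cap\Big\{\xi\in X^*:\sup_{u\in U}\langle-\xi,u\rangle\le1\Big\},$$

with equality if $f$ is center Lipschitz on $X$ at $x$ with a constant $L<1/M$.

Nam [6] extended these results to infimal convolutions with a coercive kernel. He also showed that the center Lipschitz condition is needed only on the domain of $f$, as the applications to $T_S$ and $d_S^J$ require. Later studies of infimal convolutions and minimal time problems include [2,4]. Their full texts were not available to us, so the comparison below is with [6,8].

In [6,8] equality is proved by contradiction, once for each kind of subdifferential. One selects approximate minimizers in (1.1), shows that they lie near $x$, carries the approximation errors through a chain of estimates, and finally removes the errors in a limit.

Here we work with the largest amount by which a function falls below a given affine function on a ball. Since $-T^f$ is itself a supremum, this quantity for $T^f$ is a single supremum of explicit terms, and these can be bounded one by one. No minimizer has to be selected, so no approximation error arises. The resulting inequalities (Proposition 2.1) hold at every radius and do not involve any subdifferential. Read at order $o(r)$ they give the Fréchet theorem, and at order $O(r^2)$ the proximal theorem.

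The contribution is this simplification, and some ingredients are borrowed. Describing subgradients by the size of a remainder is standard. The two substitutions in part 1 of Proposition 2.1 correspond to the test points in [6,8]. The bound on $\|s\|$ in part 2 is the error-free form of [8, (3.8)], with the same constant, and a version of it appears in [6]. Everything is proved below from the definitions.

## 2 Preliminaries

We write $X^*$ for the dual of $X$, $B^*$ for its closed unit ball, and $\sigma_U(\xi):=\sup_{u\in U}\langle\xi,u\rangle$ for the support function of $U$. The indicator function $I_S$ equals $0$ on $S$ and $+\infty$ elsewhere. Set

$$S_0:=\{x\in X: T^f(x)=f(x)<+\infty\}.$$

Let $g\colon X\to[-\infty,+\infty]$ be finite at $x$, let $\xi\in X^*$, and consider the condition

$$g(x+v)\ge g(x)+\langle\xi,v\rangle-c\|v\|^p\quad\text{whenever }\|v\|<\delta. \tag{2.1}$$

- The *Fréchet subdifferential* $\partial^Fg(x)$ consists of those $\xi$ such that, for every $c>0$, (2.1) holds with $p=1$ and some $\delta>0$.
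- The *proximal subdifferential* $\partial^Pg(x)$ consists of those $\xi$ such that (2.1) holds with $p=2$ and some $c,\delta>0$.

The associated normal cones at $x\in S$ are $N_S^F(x):=\partial^FI_S(x)$ and $N_S^P(x):=\partial^PI_S(x)$.

With $x$ and $\xi$ fixed, define the *defect* of $g$ by

$$e_g(r):=\sup_{\|v\|\le r}\{g(x)+\langle\xi,v\rangle-g(x+v)\}\in[0,+\infty],\qquad r\ge0.$$

Condition (2.1) says exactly that $e_g(r)\le cr^p$ for $0\le r<\delta$. Hence, as $r\downarrow0$,

$$\xi\in\partial^Fg(x)\iff e_g(r)=o(r),\qquad \xi\in\partial^Pg(x)\iff e_g(r)=O(r^2). \tag{2.2}$$

A function $g$ is *center Lipschitz* on $S$ at $x$ with constant $L\ge0$ when $|g(s)-g(x)|\le L\|s-x\|$ for all $s\in S$. We shall use only the one-sided condition

$$f(s)\ge f(x)-L\|s-x\|\quad\text{for all }s\in X,\qquad\text{where }L\ge0\text{ and }LM<1. \tag{H}$$

It holds if $f$ is center Lipschitz at $x$ with a constant $L<1/M$, either on $X$ as in [8] or on the domain of $f$ as in [6].

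**Proposition 2.1** *Let $x\in S_0$, $\xi\in X^*$ and $r\ge0$.*

1. *One has $e_f(r)\le e_{T^f}(r)$ and $r(\sigma_U(-\xi)-1)\le e_{T^f}(Mr)$.*
2. *If* (H) *holds and $\sigma_U(-\xi)\le1$, then*
$$e_{T^f}(r)\le e_f(Kr),\qquad\text{where } K:=\frac{1+M\|\xi\|}{1-LM}.$$

*Proof* Replacing $f$ by $f(x+\cdot)-f(x)$, we may assume that $x=0$ and $f(0)=T^f(0)=0$. By (1.1), $e_{T^f}(r)$ is the supremum, over $\|y\|\le r$, $t\ge0$ and $u\in U$, of

$$\langle\xi,y\rangle-t-f(s)=\big[\langle\xi,s\rangle-f(s)\big]+t\big[\langle-\xi,u\rangle-1\big],\qquad s:=y+tu. \tag{2.3}$$

(1) For the first inequality take $t=0$. For the second take $t=r$ and $y=-ru$, so that $s=0$ and $\|y\|\le Mr$, and let $u$ range over $U$.

(2) Since $e_f\ge0$, only positive values of (2.3) need to be bounded. For such a value, (H) gives $t\le\langle\xi,y\rangle-f(s)\le\|\xi\|r+L\|s\|$. Therefore

$$\|s\|\le r+Mt\le(1+M\|\xi\|)r+LM\|s\|,$$

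that is, $\|s\|\le Kr$. So the first bracket in (2.3) is at most $e_f(Kr)$. The second is at most $0$, because $\sigma_U(-\xi)\le1$. □

## 3 Fréchet subdifferential of the perturbed minimal time function

The following theorem contains [8, Theorem 3.1].

**Theorem 3.1** *For every $x\in S_0$:*

1. *$\partial^FT^f(x)\subset\partial^Ff(x)\cap\{\xi\in X^*:\sigma_U(-\xi)\le1\}$.*
2. *The two sets are equal under* (H), *and in particular when $f$ is center Lipschitz on $X$ at $x$ with a constant $0\le L<1/M$.*

*Proof* We use (2.2).

(1) If $e_{T^f}(r)=o(r)$, then Proposition 2.1(1) gives $e_f(r)=o(r)$ and $\sigma_U(-\xi)-1\le e_{T^f}(Mr)/r\to0$.

(2) If $e_f(r)=o(r)$ and $\sigma_U(-\xi)\le1$, then Proposition 2.1(2) gives $e_{T^f}(r)\le e_f(Kr)=o(r)$. □

For $f=I_S$, every $x\in S$ lies in $S_0$ and satisfies (H) with $L=0$. This recovers a formula of [5].

**Corollary 3.1** *For $S\subset X$ and $x\in S$,*

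$$\partial^FT_S(x)=N_S^F(x)\cap\{\xi\in X^*:\sigma_U(-\xi)\le1\}.$$

For the closed unit ball $U$, we have $M\le1$ and $\sigma_U(-\xi)=\|\xi\|$. The choice $f=J+I_S$ then recovers a result of [7].

**Corollary 3.2** *Let $J\colon X\to(-\infty,+\infty]$, and let $x\in S\subset X$ satisfy $d_S^J(x)=J(x)<+\infty$. Then*

$$\partial^Fd_S^J(x)\subset\partial^F(J+I_S)(x)\cap B^*,$$

*with equality if $J$ is center Lipschitz on $S$ at $x$ with a constant $L<1$.*

## 4 Proximal subdifferential of the perturbed minimal time function

The next theorem contains [8, Theorem 4.1].

**Theorem 4.1** *For every $x\in S_0$:*

1. *$\partial^PT^f(x)\subset\partial^Pf(x)\cap\{\xi\in X^*:\sigma_U(-\xi)\le1\}$.*
2. *The two sets are equal under* (H), *and in particular when $f$ is center Lipschitz on $X$ at $x$ with a constant $0\le L<1/M$.*

*Proof* Replace $o(r)$ by $O(r^2)$ throughout the proof of Theorem 3.1. □

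The choices of $f$ and $U$ made in Section 3 now give the proximal formulas of [5] and [7].

**Corollary 4.1** *For $S\subset X$ and $x\in S$,*

$$\partial^PT_S(x)=N_S^P(x)\cap\{\xi\in X^*:\sigma_U(-\xi)\le1\}.$$

**Corollary 4.2** *For $J$, $S$ and $x$ as in Corollary 3.2,*

$$\partial^Pd_S^J(x)\subset\partial^P(J+I_S)(x)\cap B^*,$$

*with equality if $J$ is center Lipschitz on $S$ at $x$ with a constant $L<1$.*

*Remark 4.1* The argument is equally short in the more general setting of [6]. Let $h(y):=\inf_s\{\varphi(s-y)+f(s)\}$, where $\varphi\colon X\to[0,+\infty]$ satisfies $\varphi(0)=0$ and $\varphi\ge m\|\cdot\|$. Normalize so that $x=0$ and $f(0)=0$, and assume $f\ge-L\|\cdot\|$ with $0\le L<m$. Then $h(0)=0$, and $e_h(r)$ is the supremum of

$$\big[\langle\xi,s\rangle-f(s)\big]+\big[\langle-\xi,w\rangle-\varphi(w)\big]\qquad\text{over }\|s-w\|\le r.$$

A positive value forces $m\|w\|\le\|\xi\|r+L\|s\|$. Together with $\|s-w\|\le r$, this gives $\|s\|\le\kappa r$ and $\|w\|\le(\kappa+1)r$, where $\kappa:=(m+\|\xi\|)/(m-L)$. Lower bounds for $e_h$ come from taking $w=0$ or $s=0$. If $e_\varphi$ denotes the defect of $\varphi$ at $0$ relative to $-\xi$, we obtain

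$$\max\{e_f(r),e_\varphi(r)\}\le e_h(r)\le e_f(\kappa r)+e_\varphi((\kappa+1)r).$$

Thus $\partial h(0)=\partial f(0)\cap(-\partial\varphi(0))$ for the Fréchet and proximal subdifferentials. The same holds for the Hölder subdifferentials, which correspond to a defect $O(r^p)$ with $p>1$. These are the equalities in [6, Theorems 2.3 and 3.1].

## References

1. Colombo, G., Wolenski, P.R.: The subgradient formula for the minimal time function in the case of constant dynamics in Hilbert space. J. Global Optim. **28**(3–4), 269–282 (2004)
2. Hantoute, A., Zakaryan, T.: Subdifferentiation of the infimal convolution and minimal time problems. J. Convex Anal. **27**(1), 313–333 (2020)
3. He, Y., Ng, K.F.: Subdifferentials of a minimum time function in Banach spaces. J. Math. Anal. Appl. **321**(2), 896–910 (2006)
4. Ivanov, G., Thibault, L.: Infimal convolution and optimal time control problem I: Fréchet and proximal subdifferentials. Set-Valued Var. Anal. **26**(3), 581–606 (2018)
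5. Jiang, Y., He, Y.: Subdifferentials of a minimum time function in normed spaces. J. Math. Anal. Appl. **358**(2), 410–418 (2009)
6. Nam, N.M.: Subdifferential formulas for a class of nonconvex infimal convolutions. arXiv:1312.7730 (2013)
7. Wang, J.H., Li, C., Xu, H.K.: Subdifferentials of perturbed distance function in Banach spaces. J. Global Optim. **46**(4), 489–501 (2010)
8. Zhang, Y., He, Y., Jiang, Y.: Subdifferentials of a perturbed minimal time function in normed spaces. Optim. Lett. **8**, 1921–1930 (2014)
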